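# A short proof of the tracking bound for distributed ADMM in time-varying games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Yang and Chen stated that one step of a distributed ADMM per sample follows a moving Nash equilibrium, up to a geometrically decaying transient and an error proportional to the sampling interval. We give a short, self-contained proof under their hypotheses: a connected undirected network, costs strongly convex in the player's own action, a cocoercive extended pseudo-gradient, and a bounded rate of change, which they use implicitly. We write the multiplier as the Laplacian of a potential that vanishes on the players' own actions. This removes the cost functions from the dual estimate. The resulting bound is explicit and holds for every positive penalty parameter. Our rate constant differs from the published one, and an exactly solvable example shows that the published constant is incorrect.

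*Keywords:* time-varying Nash equilibrium, alternating direction method of multipliers, linear convergence, graph Laplacian

*Classification:* 90C33, 68W15

## 1. INTRODUCTION

When a game is played over a network, each player has to estimate the actions of the others from messages sent by its neighbors. Static Nash equilibria (NE) can be computed in this setting by consensus dynamics [13], proximal-point iterations [1], or the alternating direction method of multipliers (ADMM) [10, 11]. If the costs change while the algorithm runs, the question becomes how far the iterates lag behind the solution. This was studied for ADMM in distributed optimization in [5, 8], and for prediction-correction methods in games in [3].

Ma, Yang and Chen [6] proposed an ADMM for time-varying games. Their main result [6, Theorem 3.4] bounds its error by a geometric transient plus a term of order $h$, the sampling interval. We know of no other proof of this result. Their argument follows Shi et al. [12] and Ling and Ribeiro [5], whose theorems do not apply directly because they require strong convexity in the whole local vector. The laborious step in this scheme is the estimate of the multiplier. One takes norms in the optimality condition, splits off the gradient with a free parameter, controls the gradient by smoothness or cocoercivity, and balances the result against a primal estimate.

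In this paper we replace that step by one application of the Cauchy–Schwarz inequality. The multiplier is the Laplacian of a potential, which is determined only up to a consensus vector. We choose the potential that vanishes on the $N$ entries representing actual actions. Gradients act only on those entries, so they disappear when the update is multiplied by this potential.

The other ingredients are known. The node form of ADMM and its energy identity are as in [12], running sums of iterates serve as dual variables in [7], and the passage from contraction to tracking is that of [5]. The path estimate is standard in spectral graph theory [4], and Laplacians anchored at a player's true action also occur in [13].

Our contributions are the following.

- Under the hypotheses of [6] (Assumptions 1–4 below), we prove geometric convergence to an $O(h)$ neighborhood of the NE for every penalty $c>0$, including on bipartite graphs. The proof uses no eigenvalues, free parameters or upper bounds on the gradients at the iterates.
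- For the penalties used in the proof in [6], we recover the inequality of [6, Theorem 3.4] with a corrected rate constant $\delta$. We show that the inequality is false with the published $\delta$.
- For sufficiently large $c$, the same proof applies when cocoercivity is replaced by strong monotonicity and Lipschitz continuity.

Section 2 fixes the setting and Section 3 gives the proof. Section 4 treats the example, and Section 5 concludes. The extension is proved in the Appendix.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notations

Let $V=\{1,\dots,N\}$ with $N\ge2$, and let $\|\cdot\|$ be the Euclidean norm. A vector $\boldsymbol v\in\mathbb R^{N^2}$ has blocks $v^1,\dots,v^N\in\mathbb R^N$. Vectors of the form $\mathbf 1_N\otimes a$ are called *consensus vectors*. Define $R\in\mathbb R^{N^2\times N}$ by
$$R^T\boldsymbol v=(v^1_1,\dots,v^N_N)^T,$$
so that $R^T(\mathbf 1_N\otimes a)=a$.

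### 2.2. Graph theory

The players communicate over a simple graph $\mathcal G$ on $V$.

**Assumption 1.** $\mathcal G$ is a connected undirected graph.

Player $i$ has neighbor set $\mathcal N_i$ and degree $d_i$. Put $d=\min_i d_i$ and $m=\sum_i d_i$, and let $D$ be the diameter. The signed and unsigned Laplacians act by
$$(L_o\boldsymbol v)^i=\sum_{j\in\mathcal N_i}(v^i-v^j),\qquad (L_u\boldsymbol v)^i=\sum_{j\in\mathcal N_i}(v^i+v^j).$$
They define the seminorms
$$\|\boldsymbol v\|_o^2=\boldsymbol v^TL_o\boldsymbol v=\sum_{\{j,l\}}\|v^j-v^l\|^2,\qquad \|\boldsymbol v\|_u^2=\boldsymbol v^TL_u\boldsymbol v=\sum_{\{j,l\}}\|v^j+v^l\|^2,$$
where the sums run over the $m/2$ edges. The kernel of $L_o$ consists of the consensus vectors, and
$$\|\boldsymbol v\|_o^2+\|\boldsymbol v\|_u^2\ge 2d\|\boldsymbol v\|^2,\qquad \|\mathbf 1_N\otimes a\|_u=\sqrt{2m}\,\|a\|. \tag{1}$$

### 2.3. Problem formulation

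At time $t\ge0$, player $i$ faces the problem
$$\min_{x_i\in\mathbb R}f_i^t(x_i,x_{-i}). \tag{2}$$
As in [6], an NE $x^*(t)$ is supposed to exist for each $t$. We write $\boldsymbol x^*(t)=\mathbf 1_N\otimes x^*(t)$.

Player $i$ stores an estimate $x^i\in\mathbb R^N$ of all actions, whose entry $x^i_i$ is its actual action. With $\nabla_i=\partial/\partial x_i$, the pseudo-gradient and its extension are
$$F^t(x)=[\nabla_if_i^t(x)]_{i\in V},\qquad \mathbf F^t(\boldsymbol x)=[\nabla_if_i^t(x^i)]_{i\in V}.$$
The actions are unconstrained, so $\mathbf F^t(\boldsymbol x^*(t))=F^t(x^*(t))=0$.

**Assumption 2.** There is $\mu>0$ such that $f_i^t(\cdot,x_{-i})$ is differentiable and $\mu$-strongly convex for all $i$, $t$ and $x_{-i}$.

**Assumption 3.** There is $\sigma_{\mathbf F}>0$ such that, for all $t$, $\boldsymbol x$ and $\boldsymbol x'$,
$$\big(\mathbf F^t(\boldsymbol x)-\mathbf F^t(\boldsymbol x')\big)^TR^T(\boldsymbol x-\boldsymbol x')\ge\sigma_{\mathbf F}\|\mathbf F^t(\boldsymbol x)-\mathbf F^t(\boldsymbol x')\|^2. \tag{3}$$

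**Assumption 4.** There is $c_0\ge0$ such that $\|F^t(x)-F^s(x)\|\le c_0|t-s|$ for all $x$, $s$ and $t$.

We use these conditions only at the sampling instants $t_k=kh$, and we use (3) only with $\boldsymbol x'=\boldsymbol x^*(t)$.

Assumptions 1–3 are those of [6]. The constant $c_0$ appears in [6, Theorem 3.4] without a definition. It enters in [6, (50)–(51)] as a bound on the time derivative of the gradients, and Assumption 4 makes this explicit. We need it only for the drift bound (8) below, which is the bound in [6, (50)]. If each component of $F^t$ is only known to be $c_0$-Lipschitz in $t$, then Assumption 4 holds with $\sqrt N c_0$.

## 3. MAIN RESULT

### 3.1. The algorithm

We recall Algorithm 3.1 of [6]. A subscript $k$ denotes the value at time $t_k$, and $\varepsilon_i$ is the $i$th unit vector of $\mathbb R^N$.

**Algorithm.** Fix $c>0$ and any $\boldsymbol x_0$. Set $\alpha_0^{ij}=\beta_0^{ij}=0$ for all $i\in V$ and $j\in\mathcal N_i$. For $k=0,1,\dots$, each player $i$ performs two steps.

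1. With $p_k^i=\sum_{j\in\mathcal N_i}(\alpha_k^{ij}+\beta_k^{ji})$ and $z_k^{ij}=\frac12(x_k^i+x_k^j)$, find $x_{k+1}^i$ from
$$\nabla_if_i^{t_{k+1}}(x^i_{k+1})\,\varepsilon_i+p_k^i+2c\sum_{j\in\mathcal N_i}(x_{k+1}^i-z_k^{ij})=0. \tag{4}$$
2. Set $\alpha^{ij}_{k+1}=\alpha^{ij}_k+\frac c2(x^i_{k+1}-x^j_{k+1})$ and $\beta^{ij}_{k+1}=\beta^{ij}_k+\frac c2(x^j_{k+1}-x^i_{k+1})$.

The coordinates of (4) other than the $i$th are the explicit update [6, (6)]. The $i$th is [6, (12)], the optimality condition of a strongly convex scalar problem. Thus (4) has exactly one solution.

Step 2 gives $\boldsymbol p_{k+1}=\boldsymbol p_k+cL_o\boldsymbol x_{k+1}$. The last term of (4) is the $i$th block of $c(L_o+L_u)\boldsymbol x_{k+1}-cL_u\boldsymbol x_k$. Hence
$$R\mathbf F^{t_{k+1}}(\boldsymbol x_{k+1})+\boldsymbol p_{k+1}=cL_u(\boldsymbol x_k-\boldsymbol x_{k+1}),\qquad \boldsymbol p_k=cL_o(\boldsymbol x_1+\dots+\boldsymbol x_k). \tag{5}$$

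### 3.2. Convergence analysis

Set
$$\delta=\frac{\mu}{m(c+2\mu D)},\qquad q=\frac1{\sqrt{1+\delta}},\qquad b=\frac{\sqrt{2m}\,c_0h}{\mu}. \tag{6}$$
We begin with three estimates that do not involve the algorithm.

**Lemma 3.1.** Under Assumptions 1–4, for all $\boldsymbol v\in\mathbb R^{N^2}$, $t\ge0$ and $k\ge0$,
$$\boldsymbol v^TR\,\mathbf F^t(\boldsymbol x^*(t)+\boldsymbol v)\ge\mu\|R^T\boldsymbol v\|^2, \tag{7}$$
$$\|x^*(t_{k+1})-x^*(t_k)\|\le c_0h/\mu, \tag{8}$$
$$\delta\|\boldsymbol v\|_u^2\le\|\boldsymbol v\|_o^2+\frac{2\mu}c\|R^T\boldsymbol v\|^2. \tag{9}$$

*Proof.* Obtain $\hat{\boldsymbol x}$ from $\boldsymbol x=\boldsymbol x^*(t)+\boldsymbol v$ by resetting each entry $x_i^i$ to $x_i^*(t)$. The left side of (3) vanishes for the pair $\hat{\boldsymbol x},\boldsymbol x^*(t)$, so $\mathbf F^t(\hat{\boldsymbol x})=0$. Since $x^i=\hat x^i+v_i^i\varepsilon_i$, strong convexity gives $v_i^i\nabla_if_i^t(x^i)\ge\mu(v_i^i)^2$. Summing over $i$ proves (7).

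Apply (7) with $t=t_{k+1}$ and $\boldsymbol v=\boldsymbol x^*(t_k)-\boldsymbol x^*(t_{k+1})$. Since $F^{t_k}(x^*(t_k))=0$, we obtain
$$\mu\|x^*(t_k)-x^*(t_{k+1})\|\le\|F^{t_{k+1}}(x^*(t_k))\|\le c_0h,$$
which is (8).

For (9), fix $i$ and put $a_j=v_i^j$. Following a shortest path from $i$ to $j$, write $a_j$ as $a_i$ plus at most $D$ differences along distinct edges. By the Cauchy–Schwarz inequality,
$$\sum_{\{j,l\}}(a_j+a_l)^2\le2m\max_ja_j^2\le2m\Big(\frac c{2\mu}+D\Big)\Big(\frac{2\mu}ca_i^2+\sum_{\{j,l\}}(a_j-a_l)^2\Big).$$
Here $2m(\frac c{2\mu}+D)=1/\delta$. Summing over $i$ proves (9). □

We now choose the potential:
$$\boldsymbol y_k=\sum_{s=1}^k\big(\boldsymbol x_s-\mathbf 1_N\otimes R^T\boldsymbol x_s\big),\qquad\text{so that}\qquad \boldsymbol p_k=cL_o\boldsymbol y_k,\quad R^T\boldsymbol y_k=0. \tag{10}$$
Define the error and the energy by
$$\boldsymbol e_k=\boldsymbol x_k-\boldsymbol x^*(t_k),\qquad E_k=\big(\|\boldsymbol e_k\|_u^2+\|\boldsymbol y_k\|_o^2\big)^{1/2}.$$

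**Lemma 3.2.** Under Assumptions 1–4, for all $k\ge0$,
$$E_{k+1}\le q(E_k+b),\qquad \sqrt{2d}\,\|\boldsymbol e_{k+1}\|\le E_k+b. \tag{11}$$

*Proof.* Write $\boldsymbol e=\boldsymbol e_{k+1}$, $\boldsymbol y=\boldsymbol y_{k+1}$, $\boldsymbol r=\boldsymbol x_k-\boldsymbol x_{k+1}$ and $g=c^{-1}\mathbf F^{t_{k+1}}(\boldsymbol x_{k+1})$. Then (5) reads
$$L_u\boldsymbol r-L_o\boldsymbol y=Rg. \tag{12}$$
Multiply (12) by $\boldsymbol y^T$. Since $R^T\boldsymbol y=0$, the gradient drops out, and (9) gives
$$\|\boldsymbol y\|_o^2=\boldsymbol y^TL_u\boldsymbol r\le\|\boldsymbol y\|_u\|\boldsymbol r\|_u\le\delta^{-1/2}\|\boldsymbol y\|_o\|\boldsymbol r\|_u,\qquad\text{so}\qquad\|\boldsymbol r\|_u^2\ge\delta\|\boldsymbol y\|_o^2. \tag{13}$$
By (7) and (9),
$$\|\boldsymbol e\|_o^2+2\boldsymbol e^TRg\ \ge\ \|\boldsymbol e\|_o^2+\frac{2\mu}c\|R^T\boldsymbol e\|^2\ \ge\ \max\{\delta\|\boldsymbol e\|_u^2,\|\boldsymbol e\|_o^2\}. \tag{14}$$
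Expanding the squares and using (12) for the cross terms, we have
$$\|\boldsymbol e+\boldsymbol r\|_u^2+\|\boldsymbol y-\boldsymbol e\|_o^2=E_{k+1}^2+\|\boldsymbol r\|_u^2+\big(\|\boldsymbol e\|_o^2+2\boldsymbol e^TRg\big). \tag{15}$$
The right side is at least $(1+\delta)E_{k+1}^2$ by (13) and (14). It is also at least $2d\|\boldsymbol e\|^2$ by (14) and (1).

On the left side, $\boldsymbol y-\boldsymbol e$ differs from $\boldsymbol y_k$ by a consensus vector. Also, $\boldsymbol e+\boldsymbol r$ differs from $\boldsymbol e_k$ by $\boldsymbol x^*(t_k)-\boldsymbol x^*(t_{k+1})$, whose $u$-seminorm is at most $b$ by (1) and (8). By the triangle inequality, the left side is at most $(E_k+b)^2$. □

The tracking theorem follows by summing a geometric series.

**Theorem 3.3.** Under Assumptions 1–4, for every $c>0$, every $\boldsymbol x_0$ and all $k\ge1$,
$$\|\boldsymbol x_k-\boldsymbol x^*(t_k)\|\le\frac{q^{k-1}}{\sqrt{2d}}\|\boldsymbol x_0-\boldsymbol x^*(t_0)\|_u+\frac{1-q^k}{1-q}\sqrt{\frac md}\,\frac{c_0h}\mu. \tag{16}$$
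In particular,
$$\limsup_{k\to\infty}\|\boldsymbol x_k-\boldsymbol x^*(t_k)\|\le\frac1{1-q}\sqrt{\frac md}\,\frac{c_0h}\mu=O(h). \tag{17}$$

*Proof.* Since $\boldsymbol y_0=0$, we have $E_0=\|\boldsymbol e_0\|_u$. By (11),
$$\sqrt{2d}\,\|\boldsymbol e_k\|\le E_{k-1}+b\le q^{k-1}E_0+b(1+q+\dots+q^{k-1}).\qquad\square$$

We next put (16) in the form used in [6]. Let $\lambda_{Lu0}$ and $\lambda_{LuN}$ be the smallest and largest eigenvalues of $L_u$. Let $\lambda_{Lo0}$ and $\lambda_{LoN}$ be the smallest positive and the largest eigenvalues of $L_o$. Put $\boldsymbol u_0=[\boldsymbol z_0;\boldsymbol\alpha_0]$ and $\boldsymbol u_0^*=[\mathbf 1_m\otimes x^*(t_0);\boldsymbol\alpha^*]$, where $\boldsymbol\alpha^*$ is any equilibrium multiplier, for instance $0$. The bound in [6] is finite only if $\lambda_{Lu0}>0$, and its proof takes $c<1/\lambda_{LoN}$, just after [6, (67)].

**Corollary 3.4.** Suppose that Assumptions 1–4 hold, $\lambda_{Lu0}>0$ and $0<c<1/\lambda_{LoN}$. Then inequality (41) of [6] holds with $\delta$ from (6). That is, for all $k\ge0$,
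$$\|\boldsymbol x_k-\boldsymbol x^*(t_k)\|\le\frac{2\|\boldsymbol u_0-\boldsymbol u_0^*\|}{c\lambda_{Lu0}(\sqrt{1+\delta})^k}+\frac{2-(\sqrt{1+\delta})^{-k}}{c\lambda_{Lu0}(\sqrt{1+\delta}-1)}\Big(\frac{\sqrt{cm}}\mu+\frac{\sqrt N}{\sqrt{2c\lambda_{Lo0}}}\Big)c_0h. \tag{18}$$

*Proof.* Write $\lambda=\lambda_{Lu0}$ and $U=\|\boldsymbol u_0-\boldsymbol u_0^*\|$. Then
$$\|\boldsymbol e_0\|_u=\sqrt2\,\|\boldsymbol z_0-\mathbf 1_m\otimes x^*(t_0)\|\le\sqrt2\,U.$$
Since $d$ is a diagonal entry of both Laplacians, $\lambda\le d\le\lambda_{LoN}<1/c$. Hence $c<1$ and $\sqrt c\,\lambda\le\sqrt d$. Also $q\ge1/2$, because $\delta<1$. Therefore
$$\frac1{q\sqrt d}\le\frac{2\sqrt c}{c\lambda}\le\frac2{c\lambda}.$$
For $k\ge1$, insert these bounds in (16), using $1-q=q(\sqrt{1+\delta}-1)$ and $2(1-q^k)\le2-q^k$. For $k=0$, use $\|\boldsymbol e_0\|\le\sqrt{2/\lambda}\,U\le2U/(c\lambda)$. □

**Remark 3.5.** Assumption 3, which also appears in [10], is restrictive. Taking $R^T\boldsymbol x=R^T\boldsymbol x'$ in (3) shows that $\nabla_if_i^t$ does not depend on $x_{-i}$. This kind of degeneracy is known, see [2], and we used it to derive (7). The dual estimate (13), however, holds whatever the costs are. The proof therefore extends to coupled games by a restricted monotonicity argument of the type used in [9, 11].

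**Proposition 3.6.** Suppose that Assumptions 1, 2 and 4 hold. For each $t$, let $\mathbf F^t$ be $\theta$-Lipschitz, and let
$$(x-x')^T(F^t(x)-F^t(x'))\ge\mu\|x-x'\|^2\qquad\text{for all }x,x'\in\mathbb R^N.$$
If $c\ge2ND\theta^2/\mu$, then (16) and (17) hold with $q=(1+\delta/2)^{-1/2}$ and with $d/2$ in place of $d$.

The proof is in the Appendix.

## 4. AN EXACTLY SOLVABLE EXAMPLE

Fix $a\in\mathbb R^N$. On any connected graph, let
$$f_i^t(x)=\frac\mu2(x_i-a_it)^2,\qquad\boldsymbol x_0=0.$$
Then $x^*(t)=ta$, and Assumptions 2–4 hold with $\sigma_{\mathbf F}=1/\mu$ and $c_0=\mu\|a\|$. We claim that
$$\lim_{k\to\infty}\|\boldsymbol x_k-\boldsymbol x^*(t_k)\|=\frac{2cm\sqrt N}{\mu^2}\,c_0h. \tag{19}$$

To see this, let $\boldsymbol\phi_k$ be the iterates for the static costs $\mu x_i^2/2$, started at $\boldsymbol\phi_0=\mathbf 1_N\otimes a$. Put $\boldsymbol S_k=\boldsymbol\phi_1+\dots+\boldsymbol\phi_k$. By (5),
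$$\mu RR^T\boldsymbol\phi_{k+1}+cL_o\boldsymbol S_{k+1}=cL_u(\boldsymbol\phi_k-\boldsymbol\phi_{k+1}). \tag{20}$$
Theorem 3.3 shows that $\boldsymbol\phi_k\to0$ geometrically, so $\boldsymbol S_k$ converges. By (20), the limit lies in the kernel of $L_o$, and thus equals $\mathbf 1_N\otimes s$ for some $s\in\mathbb R^N$. Summing (20) over time gives
$$\mu RR^T\boldsymbol S_{k+1}+cL_o(\boldsymbol S_1+\dots+\boldsymbol S_{k+1})=cL_u(\boldsymbol\phi_0-\boldsymbol\phi_{k+1}). \tag{21}$$
Adding the $N$ blocks of (21) removes the $L_o$ term, and letting $k\to\infty$ yields $\mu s=2cm\,a$. Moreover, (21) multiplied by $-h$ says that $\boldsymbol x_k=\boldsymbol x^*(t_k)-h\boldsymbol S_k$ solves (5) for the moving game. Hence $\boldsymbol e_k\to-h\,\mathbf 1_N\otimes s$, which proves (19).

**Accuracy of the bound.** On a regular graph, $m/d=N$. Since
$$\frac1{1-q}=\frac{1+\delta+\sqrt{1+\delta}}{\delta}\le\frac2\delta+\frac32,$$
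the bound (17) is at most $1+3\mu D/c$ times the exact value (19). Its constant is therefore asymptotically sharp on every connected regular graph as $c\to\infty$.

**The published rate constant.** In place of (6), formula (40) of [6] prescribes
$$\delta'=\min\Big\{\frac{(\mu-1)\lambda_{Lo0}}{\varsigma\lambda_{LuN}(\mu+2(\mu-1)\lambda_{Lo0}\lambda_{LuN})},\ \frac{\varsigma(\mu+2c\lambda_{Lo0})}{2c\sigma_{\mathbf F}\lambda_{Lo0}}\Big\},$$
where
$$\varsigma=\max\Big\{\frac{2}{c(\lambda_{Lu0}-4\lambda_{LuN})},\ \frac1{1-c\lambda_{LoN}}\Big\}.$$
The statement of [6, Lemma 3.3] asks for $c\ge1$. Since $\lambda_{LoN}\ge2$, both $\varsigma$ and $\delta'$ are then negative, so $\delta'$ does not define a contraction rate.

In the range $c<1/\lambda_{LoN}$ used in the proof of that lemma, (18) with $\delta'$ is false in general. Take $V=\{0,1,2\}^n$, and join two vertices when they differ in exactly one position. Then $N=3^n$ and $m=2nN$. This graph is a Cartesian product of $n$ triangles, so the eigenvalues of $L_o$ are $3j$ and those of $L_u$ are $4n-3j$, for $0\le j\le n$. Choose $\mu=2$, $c=1/(6n)$ and $a=\varepsilon_1$. Then
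$$\varsigma=2,\qquad\delta'=\frac3{16n(1+12n)}.$$
With $\delta'$, the limit of the right side of (18) as $k\to\infty$ is $O(n^{5/2})\sqrt N c_0h$. By (19), the left side tends to $\frac16 3^n\sqrt N c_0h$. The inequality therefore fails for all large $n$. Only one player's cost moves here, so it does not matter whether $c_0$ is read as a joint or a componentwise bound.

## 5. CONCLUSION

Under Assumptions 1–4, the ADMM of [6] converges geometrically to an $O(h)$ neighborhood of the moving NE for every positive penalty. Once the potential of the multiplier is normalized to vanish on the actual actions, the single graph inequality (9) controls both the primal and the dual error. The published rate constant has to be replaced, and (6) is a valid choice that does not involve the cocoercivity constant. For coupled strongly monotone Lipschitz games, we have treated only sufficiently large penalties.

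## 6. APPENDIX

*Proof of Proposition 3.6.* The proof of (8) uses (7) only for consensus vectors, and for these (7) follows from strong monotonicity. Relations (9), (12), (13) and (15) do not use Assumption 3. Only (14) needs a substitute.

In the notation of Lemma 3.2, put $a=R^T\boldsymbol e$ and $\boldsymbol v=\boldsymbol e-\mathbf 1_N\otimes a$. Each entry $v_i^j=e_i^j-e_i^i$ is a sum of at most $D$ differences along distinct edges. Applying the Cauchy–Schwarz inequality and summing over $i$ and $j$ gives $\|\boldsymbol v\|^2\le ND\|\boldsymbol e\|_o^2$.

Since $\boldsymbol x_{k+1}=\mathbf 1_N\otimes(x^*(t_{k+1})+a)+\boldsymbol v$, the hypotheses give
$$c\,\boldsymbol e^TRg\ge\mu\|a\|^2-\theta\|a\|\|\boldsymbol v\|\ge\frac\mu2\|a\|^2-\frac{\theta^2}{2\mu}\|\boldsymbol v\|^2\ge\frac\mu2\|a\|^2-\frac c4\|\boldsymbol e\|_o^2.$$
Together with (9), this yields
$$\|\boldsymbol e\|_o^2+2\boldsymbol e^TRg\ge\frac12\Big(\|\boldsymbol e\|_o^2+\frac{2\mu}c\|R^T\boldsymbol e\|^2\Big)\ge\frac12\max\{\delta\|\boldsymbol e\|_u^2,\|\boldsymbol e\|_o^2\}.$$
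The right side of (15) is thus at least $(1+\delta/2)E_{k+1}^2$ and at least $d\|\boldsymbol e\|^2$. So (11) holds with the stated replacements, and the proof of Theorem 3.3 applies unchanged. □
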